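# Recovering Separated Classes from a Mixture of Diagonal Gaussians: A Quasi-Polynomial Algorithm and a Statistical Query Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A class of complicated shape can be described by many axis-aligned Gaussians. This suggests clustering unlabeled data by first modeling all of them and then deciding which parts of the model belong together. This paper studies the cost of doing so in high dimension. The Gaussians have unknown and unequal diagonal covariances, and may overlap freely inside a class.

We first show that any density in $\mathbb R^n$ can be learned, in time $(nM/\eta)^{O(\log(M/\eta))}$, with Hellinger error at most $3\delta+\eta$, where $\delta$ is its distance from a mixture of $M$ diagonal Gaussians. The bounds previously known to us are at least exponential in $M$. We then recover the classes. Suppose that the variances are at most $\sigma^2$, that the class of a point can be guessed with error $\epsilon$ after a Gaussian blur of scale $s$, and that each class has spectral gap $\gamma$ at that scale. Let $m\asymp(1+\sigma^2/s^2)\log 3n+\gamma^{-1}\log(M/\eta)$. Our algorithm finds the number of classes, and their weighted densities up to total $L^1$ error $O(\sqrt{m(\epsilon+\delta)}+\eta)$, provided that this quantity is small compared with the smallest class weight. It takes time $(nMm/\eta)^{O(\log(Mm/\eta))}$. The models it returns can be evaluated and sampled, but are not Gaussian mixtures. Finally, we prove that statistical query algorithms need complexity $n^{\Omega(\log n/\log\log n)}$ on instances that ours solves in time $n^{O(\log n)}$.

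# Chapter 1. Introduction

Two questions can be put to any clustering scheme: "do the data determine the answer?" and "can the answer be computed?". We ask them of the Gaussian Mixture Based Clustering (GMBC) scheme of Tsedaka [27], which has two tasks:

- Modeling the whole data set by a large number $M$ of diagonal Gaussians, and
- Dividing that model into one generative model for each class.

The analysis in [27] shows that a good division exists when the trace of every covariance is small compared with the squared distance between the classes. The first task is left to the EM algorithm, and the scheme is observed to deteriorate as the dimension $n$ grows. The dimension in fact affects both tasks. The trace grows with $n$, and EM carries no guarantee of finding a good fit.

## 1.1 Identifiability vs. Computation

### 1.1.1 Merging Gaussians

Rules for merging the components of a fitted mixture are compared by Hennig [16]. In [1], Aragam et al. give conditions under which overfitting and merging identifies nonparametric classes. Uniform consistency is studied in [3], and the sample complexity of a one-dimensional case is determined in [2]. On the discriminative side, Schiebinger et al. [26] analyze spectral clustering for classes that overlap little and are hard to cut. Our assumptions are of the same kind as theirs. These works do not address the cost of the problem when $n$ and $M$ grow together.

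### 1.1.2 Learning the Mixture

Feldman, O'Donnell and Servedio [13] learn mixtures of $M$ diagonal Gaussians with bounded parameters, with a running time whose exponent is $O(M^3)$. For binary product distributions, Chen and Moitra [9] reduce the exponent to $O(M^2)$. Algorithms for general covariances [5, 8] are also at least exponential in $M$, and for general covariances statistical query algorithms cannot avoid this [12]. Quasi-polynomial time is attained by Diakonikolas and Kane [10], and by Gatmiry, Kelner and Lee [15], when every covariance is the identity.

### 1.1.3 Clustering Separated Gaussians

If all pairs of means are separated by a large multiple of $\sigma\sqrt{\log M}$, where $\sigma^2$ bounds the variances, a balanced mixture can be clustered in quasi-polynomial time [17, 20]. For identity covariances, Liu and Li [23] obtain polynomial time at a slightly larger separation. Buhai and Steurer [7] allow separation along thin directions when the covariance is shared and the means are collinear. In all of these works a class is a single Gaussian. In GMBC the Gaussians of a class overlap by design, and the data may not determine them individually.

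## 1.2 Our Approach

We carry out both tasks of GMBC without estimating the individual Gaussians. We prove three results.

1. **Modeling (Theorem 2.12).** Given samples from an arbitrary density within Hellinger distance $\delta$ of a mixture of $M$ diagonal Gaussians, we find a model with error $3\delta+\eta$ in time $(nM/\eta)^{O(\log(M/\eta))}$. Nothing is assumed about the means, variances or weights.
2. **Clustering (Theorem 3.1).** Suppose also that the variances are bounded, and that at some blurring scale the classes are separated and each is connected. If the overlap and $\delta$ are small enough, we recover every class in quasi-polynomial time. At a fixed scale, the error bound depends only logarithmically on $n$ and $M$.
3. **Hardness (Theorem 3.3).** No statistical query algorithm solves this clustering problem with polynomial complexity, even for exact mixtures with a common diagonal covariance. For $M=n$, the lower bound matches our running time up to a factor $\log\log n$ in the exponent.

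The first result rests on two observations that feed each other. A product distribution with even a slight overlap with a kernel yields a small linear space that almost contains the square root of that kernel. Conversely, the predictions of a model fitted over such spaces yield new product distributions with a guaranteed overlap. We alternate between the two, adding one coordinate at a time. For the second result, we repeatedly blur and restore a data point using the model. The point forgets its position long before it leaves its class.

Several ingredients come from earlier work. Alternating a local low-degree fit with a new choice of reference points is the strategy of [15], where it runs along the noise levels of a diffusion. Low-weight subspaces and a sweep over the coordinates are used by Bakshi et al. [4] for quantum product states. Sum-of-squares densities are studied in [24], and likelihood over convex models in [22, 25]. The martingale of Lemma 2.10 is classical in sequence prediction [18]. The blurring chain appears in [6, 21], and its eigenvalues are compared with those of the components following an idea of Koehler, Lee and Vuong [19].

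Chapter 2 develops these tools. Chapter 3 presents the algorithm, its guarantee and the lower bound.

# Chapter 2. Theoretical Analysis

Let $F=\sum_{t=1}^T\alpha_tf_t$ be a density on $\mathbb R^n$, where the class densities $f_t$ are arbitrary. We write $(X,C)$ for a point and its class. A *diagonal $M$-mixture* is a density $G=\sum_{i=1}^M\beta_ih_i$ whose kernels $h_i$ are Gaussians with diagonal covariances. Zero weights are allowed.

The argument has three parts. We show that the kernels of any good approximation to $F$ can be partitioned according to the classes. We then show that a Markov chain, defined from $F$ alone, generates the class of its starting point. Last, we learn a model of $F$ with which this chain can be simulated.

For densities or probability vectors $f,g$, put
$$A(f,g)=\int\sqrt{fg},\qquad H(f,g)=\|\sqrt f-\sqrt g\|_2,\qquad TV(f,g)=\tfrac12\|f-g\|_1 .$$
We call $A$ the *affinity*. We use the standard relations
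$$H^2=2-2A,\qquad \tfrac12H^2\le TV\le H,\qquad \int\min(f,g)\ge\tfrac12A^2 .$$
Moreover $H^2$ is jointly convex, and applying the same random map to both distributions increases neither $H$ nor $TV$.

Running times count samples and operations on real numbers. Square roots, uniform random numbers, and the normal distribution function and its inverse have unit cost.

## 2.1 Separated and Connected Classes

Fix a scale $s>0$, and let $Y=X+sZ$, where $Z\sim N(0,I_n)$ is independent of $(X,C)$. A tilde denotes a density after this blur. When all coordinate variances of the kernels are at most $\sigma^2$, we put
$$\kappa=1+\sigma^2/s^2 .$$

**Definition 2.1.** *The classes are $(\epsilon,s)$-separated if some rule $\hat c$ satisfies $\Pr(\hat c(Y)\ne C)\le\epsilon$.*

For random variables $V,V'$, let $\operatorname{gap}(V,V')$ be the largest $\gamma\le1$ such that
$$E\operatorname{Var}(u(V)\mid V')\ge\gamma\operatorname{Var}u(V)$$
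for all square-integrable $u$. It equals one minus the squared maximal correlation of $V$ and $V'$, so it is symmetric.

**Definition 2.2.** *A density $f$ is $(\gamma,s)$-connected if $\operatorname{gap}(X,Y)\ge\gamma$ when $X\sim f$.*

For a density $f$, let $K_f$ be the Markov chain that blurs $x$ to $y=x+sZ$, and then draws a new point from the posterior distribution of $X\sim f$ given $Y=y$. This chain is reversible with respect to $f$, and
$$\langle u,K_fu\rangle_{L^2(f)}=E\big[E(u(X)\mid Y)^2\big]\ge0 .$$
Thus $f$ is $(\gamma,s)$-connected exactly when $K_f$ has norm at most $1-\gamma$ on functions of mean zero.

If $h$ is a diagonal Gaussian with variances $\sigma_l^2\le\sigma^2$, then $K_h$ is a product of Gaussian autoregressions. By Mehler's formula its eigenvalues are
$$\prod_{l=1}^n\rho_l^{\,k_l}\quad(k_1,\dots,k_n\ge0),\qquad \rho_l=\frac{\sigma_l^2}{\sigma_l^2+s^2}\le1-\frac1\kappa. \tag{2.1}$$
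In particular, $h$ is $(1/\kappa,s)$-connected.

The next lemma relates our definitions to the two notions used in [27], namely distance between classes and Hellinger links between kernels.

**Lemma 2.3.**

1. *Suppose each $f_t$ has mass at least $1-\epsilon$ on a set $\mathbb F_t$, and these sets are at pairwise distance at least $d$. For every $\lambda>0$, the classes are $(\epsilon+e^{-\lambda},s)$-separated with $s=d/(2\sqrt n+2\sqrt{2\lambda})$.*
2. *Suppose $F$ is a diagonal $M$-mixture and the classes are formed by a partition of its kernels. If $A(\tilde h_i,\tilde h_j)\le b'$ for kernels in different classes, the classes are $(Mb',s)$-separated.*
3. *Let $f$ be a diagonal $M$-mixture with variances at most $\sigma^2$, and let $I$ be the index of the kernel generating $X\sim f$. Then $f$ is $(\operatorname{gap}(I,Y)/\kappa,\,s)$-connected. If all weights are at least $\beta$ and the pairs with $A(\tilde h_i,\tilde h_j)\ge b$ form a connected graph, then $\operatorname{gap}(I,Y)\ge\beta^2b^2/M$.*

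*Proof.* For 1, choose the set nearest to $Y$, and use $\Pr(\|Z\|\ge\sqrt n+\sqrt{2\lambda})\le e^{-\lambda}$.

For 2, choose the class of the most probable kernel. The probability that kernel $i$ is used and kernel $j$ is chosen is at most $\sqrt{\beta_i\beta_j}\,A(\tilde h_i,\tilde h_j)$. Now sum, using $(\sum_i\sqrt{\beta_i})^2\le M$.

For 3, apply (2.1) conditionally on $I$, and use the symmetry of the gap:
$$E\operatorname{Var}(v(Y)\mid X)=E\operatorname{Var}(v(Y)\mid X,I)\ge\frac1\kappa E\operatorname{Var}(v(Y)\mid I). \tag{2.2}$$
The right side is at least $\kappa^{-1}\operatorname{gap}(I,Y)\operatorname{Var}v(Y)$, which proves the first claim. Next, by the Cauchy–Schwarz inequality,
$$E\operatorname{Var}(u(I)\mid Y)=\sum_{i<j}(u_i-u_j)^2\int\frac{\beta_i\tilde h_i\,\beta_j\tilde h_j}{\tilde f}\ \ge\ \sum_{i<j}(u_i-u_j)^2\beta_i\beta_jA(\tilde h_i,\tilde h_j)^2 .$$
A path of links from the smallest $u_i$ to the largest contributes at least $\beta^2b^2(\max u-\min u)^2/M$. □

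We now show that a partition of the kernels exists. In contrast with Theorem 2.8 of [27], the size of the kernels multiplies the error instead of being added to it.

**Theorem 2.4.** *Let the classes be $(\epsilon,s)$-separated. Let $G$ be a diagonal $M$-mixture with variances at most $\sigma^2$ and $TV(F,G)\le\delta$. Then there are diagonal $M$-mixtures $g_1,\dots,g_T$, obtained by partitioning the kernels of $G$, such that*
$$\sum_t\alpha_t\,TV(f_t,g_t)\le6\kappa(\epsilon+\delta).$$

*Proof.* Two independent blurs of a point drawn from $F$ receive different labels from $\hat c$ with probability at most $2\epsilon$. For a point $X'\sim G$, this probability is at most $2\epsilon+\delta$.

Let $I$ and $Y'$ be the kernel index and the blur of $X'$. Apply (2.2) to the indicator of each event $\{\hat c=t\}$ and sum over $t$. This gives
$$E\Big[1-\sum_t\Pr(\hat c(Y')=t\mid I)^2\Big]\le\kappa(2\epsilon+\delta).$$
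Assign kernel $i$ to its most probable label $t(i)$. Then $\Pr(\hat c(Y')\ne t(I))\le\kappa(2\epsilon+\delta)$.

Couple $(X,Y)$ and $(X',Y')$ so that they agree except with probability $\delta$. Then $(X,C)=(X',t(I))$ except with probability at most
$$\kappa(2\epsilon+\delta)+\delta+\epsilon\le3\kappa(\epsilon+\delta).$$
With $G_t=\sum_{t(i)=t}\beta_ih_i$, it follows that $\sum_t\|\alpha_tf_t-G_t\|_1\le6\kappa(\epsilon+\delta)$. Let $g_t$ be $G_t$ normalized, or any kernel if $G_t=0$. Since $\alpha_t\|f_t-g_t\|_1\le2\|\alpha_tf_t-G_t\|_1$, the theorem follows. □

This partition depends on $G$ and $\hat c$, which are both unknown. To reach the classes from the data we use the chain, which is stable under changes of the density.

**Lemma 2.5.** *Start the chains $K_F$ and $K_{F'}$ at the same point $X_0\sim F$. They can be coupled so that their first $m$ steps agree except with probability $2m\,TV(F,F')$.*

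*Proof.* The joint laws of $(X,Y)$ under $F$ and $F'$ are at distance $TV(F,F')$, and the two laws of $Y$ are at most that far apart. By the triangle inequality, the distance between the two posteriors, averaged over $Y\sim\tilde F$, is at most $2TV(F,F')$. Use the same blur in both chains, and couple the posteriors optimally. The $F$-chain is stationary, so this bounds the probability of a first disagreement at each step. □

For $0<\eta\le1/2$, define
$$m_0=\lceil\kappa\log3n\rceil,\qquad m_1=\lceil2\gamma^{-1}\log(M/\eta)\rceil,\qquad m=m_0+m_1. \tag{2.3}$$

**Theorem 2.6.** *Under the assumptions of Theorem 2.4, suppose every $f_t$ is $(\gamma,s)$-connected. Then*
$$E\ TV\big(K_F^m(X,\cdot),\,f_C\big)\le2m\epsilon+8m\delta+\eta^2 .$$

*Proof.* We treat the first $m_0$ steps and the last $m_1$ steps separately.

*The first $m_0$ steps.* Conditioning further on the kernel index, Jensen's inequality gives
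$$\langle u,K_Gu\rangle_{L^2(G)}\le\sum_i\beta_i\langle u,K_{h_i}u\rangle_{L^2(h_i)},\qquad\text{while}\quad\|u\|_{L^2(G)}^2=\sum_i\beta_i\|u\|_{L^2(h_i)}^2 .$$
By the min–max principle, $K_G$ is compact and its ordered eigenvalues are bounded by those of $\bigoplus_iK_{h_i}$. From (2.1),
$$\operatorname{tr}K_G^{2m_0}\le M\big(1-e^{-2m_0/\kappa}\big)^{-n}\le2M .$$
Hence the endpoints of $m_0$ steps of the stationary $G$-chain have a law $k\cdot(G\otimes G)$ with $\int k^2\,G\otimes G\le2M$.

Let $(X_j)$ be the stationary $F$-chain. By Lemma 2.5 and a change of the initial law, the law of $(X_0,X_{m_0})$ is within $L^1$ distance $6m_0\delta$ of $k\cdot(G\otimes G)$. Put $F_0=\min(F,G)$. Both marginals of $k\cdot(G\otimes G)$ equal $G$, so replacing it by $k\cdot(F_0\otimes F_0)$ removes mass at most $2\delta$. Therefore
$$\big\|\operatorname{law}(X_0,X_{m_0})-u\cdot(F\otimes F)\big\|_1\le8m_0\delta,\qquad\int u^2\,F\otimes F\le2M, \tag{2.4}$$
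where $u=k\,(F_0\otimes F_0)/(F\otimes F)$. The second inequality uses $F_0^2/F\le G$.

*The last $m_1$ steps.* Attach labels to the chain by drawing $(X_{j+1},C_{j+1})$ from the posterior of $(X,C)$ given the blurred point $Y_j$. Each of $C_j$ and $C_{j+1}$ differs from $\hat c(Y_j)$ with probability at most $\epsilon$. So
$$\Pr(C_{j+1}\ne C_j)\le2\epsilon. \tag{2.5}$$
Given the points, the labels are independent, and $C_j$ has the law of $C$ given $X=X_j$. Thus (2.4) also holds for labeled points, with the same $u$ and with $F$ replaced by the law of $(X,C)$.

Let $K^\circ$ be the chain that keeps the label $t$ and applies $K_{f_t}$. Let $\Pi$ keep the label $t$ and draw a fresh point from $f_t$. We make three replacements.

- Replace the last $m_1$ steps by steps of $K^\circ$. The two chains can be coupled until the label changes, so by (2.5) this costs at most $2m_1\epsilon$ in total variation.
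- Replace $(K^\circ)^{m_1}$ by $\Pi$. Their difference is self-adjoint, has $L^2$ norm at most $e^{-\gamma m_1}$, and has norm at most $2$ on measures. By (2.4), this costs at most $\frac12\sqrt{2M}e^{-\gamma m_1}+8m_0\delta\le\eta^2+8m_0\delta$.
- The final point is now a fresh draw from class $C_{m_0}$. Replace that class by $C_0$, at a cost of at most $2m_0\epsilon$.

The total bounds the distance between the law of $(X_0,C_0,X_m)$ and the law in which $X_m$ is a fresh draw from $f_{C_0}$. That distance is the expectation in the statement. □

## 2.2 Modeling the Data

We first work on a finite product $[q]^j$ with $j\le n$, using the counting inner product. A *product function* has the form $\prod_lv_l(x_l)$.

**Definition 2.7.** *Let $W$ be the span of $p$ given product functions, one of which is the constant $1$. The square model $\mathcal S(W)$ is the convex hull of the distributions $\psi^2$ with $\psi\in W$ and $\|\psi\|_2=1$.*

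Inner products of product functions factor over the coordinates. An orthonormal basis of $W$ can therefore be found in time $\operatorname{poly}(p,n,q)$. Every $S\in\mathcal S(W)$ is a linear combination of $p^2$ product functions, so any sum $\sum_xS(x)\prod_l\omega_l(x_l)$ can be computed in the same time. This gives all marginals and conditionals of $S$. It also lets us sample, one coordinate at a time, from $S$ reweighted by any nonnegative product function.

**Lemma 2.8.** *Let $0<\xi\le1/6$. Given samples from any distribution $P$, one can find a positive $\hat P\in\mathcal S(W)$ such that, with probability at least $1-\pi$, every $S\in\mathcal S(W)$ satisfies*
$$\sum_x\frac{P(x)S(x)}{\hat P(x)}\le1+6\xi\qquad\text{and}\qquad H(S,\hat P)\le2H(P,S)+\sqrt{6\xi}. \tag{2.6}$$
*The time is $\operatorname{poly}(p,n,q,1/\xi,\log(1/\pi))$.*

*Proof.* Let $\phi(x)$ be the vector of values of an orthonormal basis of $W$, and put $S_0=\|\phi\|^2/\dim W$. Then $S_0\in\mathcal S(W)$ is positive, and $S\le pS_0$ for all $S\in\mathcal S(W)$. Start with $\hat P=S_0$. We will maintain $\hat P\ge\xi S_0$.

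The matrix $B=E_P[\phi\phi^\top/\hat P]$ is the mean of a random matrix with entries bounded by $p/\xi$. By Hoeffding's inequality, fresh samples give an estimate $\hat B$ with operator norm error at most $\xi$. Find a unit vector $v$ with $v^\top\hat Bv\ge\lambda_{\max}(\hat B)-\xi$. If $v^\top\hat Bv\le1+4\xi$, stop. In that case $\lambda_{\max}(B)\le1+6\xi$, which is the first inequality.

Otherwise, put
$$S'=(1-\xi)(v^\top\phi)^2+\xi S_0,\qquad\lambda=\xi^3/(2p^2),$$
and replace $\hat P$ by $(1-\lambda)\hat P+\lambda S'$. The function $u=S'/\hat P-1$ lies in $[-1,p/\xi]$, and $E_Pu\ge(1-\xi)(1+3\xi)-1\ge\xi$. Since $\log(1+z)\ge z-z^2$ for $z\ge-1/2$, the quantity $E_P\log(\hat P/S_0)$ increases by at least $\xi^4/(4p^2)$. It starts at $0$ and never exceeds $\log p$. We may therefore cap the number of updates at $4p^2\xi^{-4}\log p$ and take a union bound over the estimates.

For the second inequality, let $w=\sqrt{PS}$. Then
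$$\big\|\sqrt w-\sqrt{\hat P}\big\|_2^2\le\sum_x\frac{(w-\hat P)^2}{\hat P}\le(1+6\xi)-2A(P,S)+1=H(P,S)^2+6\xi .$$
At every point $\sqrt w$ lies between $\sqrt P$ and $\sqrt S$, so $\|\sqrt w-\sqrt S\|_2\le H(P,S)$. The triangle inequality completes the proof. □

It remains to choose $W$. For a product distribution $Q=\bigotimes_lQ_l$, extend each unit vector $\sqrt{Q_l}$ to an orthonormal basis of $\mathbb R^q$. Let $W_D(Q)$ be spanned by the tensor products of basis vectors in which at most $D$ factors differ from $\sqrt{Q_l}$. There are at most $(nq)^D$ of them.

**Lemma 2.9.** *Let $R,Q$ be product distributions on $[q]^{j+1}$ whose marginals on the first $j$ coordinates have affinity $A_0>0$. Then some unit vector $\psi\in W_D(Q)$ satisfies*
$$H(\psi^2,R)^2\le2^{2-D}/A_0^2 .$$

*Proof.* Put $b_l=A(R_l,Q_l)$. Write $\sqrt{R_l}=b_l\sqrt{Q_l}+v_l$, where $v_l\perp\sqrt{Q_l}$ and $\|v_l\|^2=1-b_l^2$. Expanding the tensor product shows that the squared distance from $\sqrt R$ to $W_D(Q)$ equals $\Pr(J>D)$, where $J$ is a sum of independent Bernoulli variables with means $1-b_l^2$. Since $2-z\le1/z$ for $z>0$,
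$$\Pr(J>D)\le2^{-D}E2^J=2^{-D}\prod_{l\le j+1}(2-b_l^2)\le2^{1-D}\prod_{l\le j}b_l^{-2}=2^{1-D}/A_0^2 .$$
Let $\psi$ be a unit vector in $W_D(Q)$ nearest to $\sqrt R$. Then $\|\psi-\sqrt R\|_2^2\le2\Pr(J>D)$, and replacing $\psi$ by $|\psi|$ does not increase this distance. □

Next we extract reference distributions $Q$ from a fitted model. For a positive distribution $\hat P$ and a point $x$, let
$$Q_x=\bigotimes_l\hat P(\,\cdot\mid x_1,\dots,x_{l-1})$$
be the product of the successive predictions that $\hat P$ makes along $x$. For the rest of the chapter, $0<\theta\le1/100$ and
$$a=\theta^2/2,\qquad\xi=a/16 .$$

**Lemma 2.10.** *Let $R$ be a product distribution with $A(P,R)\ge\theta$. Suppose some distribution $S$ satisfies $H(S,R)\le\xi$ and $\sum_xPS/\hat P\le2$. Then, for $x\sim P$,*
$$\Pr\big(A(Q_x,R)\ge\theta^3/128\big)\ge a/2 .$$

*Proof.* Since $Q_x(x)=\hat P(x)$, on the support of $R$ we have
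$$\Phi(x):=\frac{\sqrt{\hat P(x)/R(x)}}{A(Q_x,R)}=\prod_l\frac{\sqrt{Q_{x,l}(x_l)/R_l(x_l)}}{A(Q_{x,l},R_l)} .$$
Under $R$, factor $l$ has conditional mean $1$ given $x_1,\dots,x_{l-1}$. Hence $E_R\Phi=1$.

Consider three exceptional sets:

- $\{\Phi>8/a\}$, which has $R$-mass at most $a/8$;
- $\{S<R/2\}$, which has $R$-mass at most $2TV(S,R)\le a/8$;
- $\{S/\hat P>16/a\}$, which has $P$-mass at most $a/8$.

The measure $\min(P,R)$ has mass at least $a$, so it has mass at least $a/2$ outside these sets. There $\hat P\ge aR/32$, and therefore
$$A(Q_x,R)\ge\frac a8\sqrt{\frac a{32}}=\frac{\theta^3}{128}.\qquad\square$$

To pass to $\mathbb R^n$, we cut each axis into intervals. We *lift* a distribution on the resulting cells to a density by spreading the mass of each cell uniformly. For this purpose an unbounded interval is represented by a fixed unit subinterval. Lifting preserves $H$.

Let $U=\lceil8n/a^2\rceil$. The *cuts generated by a pair* $(x,x')$ are, on axis $l$, the points $x_l+z|x_l-x_l'|/U^3$ for integers $|z|\le U^6$.

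**Lemma 2.11.** *Let $h$ be a diagonal Gaussian with $A(F,h)\ge\theta$. With probability at least $a^2/2$, a pair of independent samples from $F$ has the following property. For every finite grid containing its cuts, the lift $\bar h$ of the cell probabilities of $h$ satisfies $H(h,\bar h)\le\xi$.*

*Proof.* Let $h$ have means $\mu_l$ and variances $\sigma_l^2$. Call the pair good if, for every $l$,
$$|x_l-\mu_l|\le U\sigma_l,\qquad\sigma_l/U\le|x_l-x_l'|\le U\sigma_l .$$
Under $h\otimes h$, a pair fails to be good with probability at most $4n/U\le a^2/2$. The measure $\min(F,h)^{\otimes2}$ has mass at least $a^2$ and lies below both $h\otimes h$ and $F\otimes F$. So a pair from $F$ is good with probability at least $a^2/2$.

The cuts of a good pair have spacing at most $\sigma_l/U^2$, and their range contains $[\mu_l-U\sigma_l,\mu_l+U\sigma_l]$. The derivative of the $l$-th marginal density has $L^1$ norm at most $1/\sigma_l$. Thus the $L^1$ error of that marginal is at most $1/U^2$ inside the range. Outside the range it is at most $2/U^2$, by Chebyshev's inequality. Summing over the coordinates gives $H(h,\bar h)^2\le3n/U^2\le\xi^2$. □

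We can now state the modeling theorem.

**Theorem 2.12.** *Let $M\ge1$ and $0<\eta\le1/2$. There is an algorithm $\mathrm{Fit}(M,\eta)$ which takes samples from an arbitrary density $F$ on $\mathbb R^n$, runs in time $(nM/\eta)^{O(\log(M/\eta))}$, and returns a density $\hat F$. For each diagonal $M$-mixture $G$, with probability at least $1-\eta$,*
$$H(F,\hat F)\le3H(F,G)+\eta .$$
*Within the same time bound one can evaluate $\hat F$, sample from it, and simulate a step of $K_{\hat F}$.*

*Proof.* Set
$$\theta=\frac{\eta^2}{100\sqrt M},\qquad D=\Big\lceil\log_2\frac{2^{16}}{\theta^6\xi^2}\Big\rceil,\qquad N_0=\Big\lceil\frac2{a^2}\log\frac{4nM}\eta\Big\rceil .$$

*The algorithm.* Form a grid from the cuts of $N_0$ independent pairs. Add cuts if necessary, so that each axis has the same number $q=\operatorname{poly}(nM/\eta)$ of intervals. Let $P$ be the distribution of the cell of $X$, and let $P^j$ be its marginal on the first $j$ coordinates. Put $W^1=\mathbb R^q$. For $j=1,\dots,n$:

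1. Apply Lemma 2.8 to $P^j$ and $W^j$, with failure probability $\eta/(2n)$, to obtain $\hat P^j$.
2. If $j<n$, draw $N_0$ fresh points $x\sim P^j$. Form each $Q_x$ from $\hat P^j$ and extend it by a uniform coordinate. Let $W^{j+1}$ be the span of the constants and of the spaces $W_D$ of these $N_0$ distributions.

Return the lift $\hat F$ of $\hat P^n$.

Each $W^j$ is spanned by at most $1+N_0(nq)^D$ product functions, and $D=O(\log(M/\eta))$. This gives the running time. The posterior of the cell given a blurred point is $\hat P^n$ reweighted by a product function. Given the cell, the coordinates are independent truncated normals. So $K_{\hat F}$ can be simulated.

*The invariant.* Call a kernel $h_i$ of $G$ *visible* if $A(F,h_i)\ge\theta$. Let $R_i$ be its cell distribution, with marginals $R_i^j$. For a visible kernel, $A(P^j,R_i^j)\ge\theta$ for all $j$. We claim that for each $j$ and each visible $i$,
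$$\text{some }S_i^j\in\mathcal S(W^j)\text{ satisfies }H(S_i^j,R_i^j)\le\xi. \tag{2.7}$$

This is trivial for $j=1$. Suppose it holds for $j$ and the $j$-th fit succeeds. By (2.6), Lemma 2.10 applies. So, except with probability $\eta/(4nM)$, one of the $N_0$ points has $A(Q_x,R_i^j)\ge\theta^3/128$. Lemma 2.9 and the choice of $D$ then give (2.7) for $j+1$. The error is $\xi$ again, so it does not accumulate along the coordinates.

Similarly, by Lemma 2.11, each visible kernel has $H(h_i,\bar h_i)\le\xi$ except with probability $\eta/(4nM)$. With probability at least $1-\eta$, all these events hold and all fits succeed.

*The error.* The invisible kernels contribute at most $\theta\sum_i\sqrt{\beta_i}\le\theta\sqrt M$ to $A(F,G)$. If no kernel is visible, then $H(F,G)\ge1$ and there is nothing to prove. Otherwise, let $G'$ be the normalized mixture of the visible kernels. Then $A(F,G)\le A(F,G')+\theta\sqrt M$, so
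$$H(F,G')\le H(F,G)+\eta/7 .$$

Let $S$ be the mixture of the $S_i^n$ with the weights of $G'$. By convexity, $S$ is within $\xi$ of the cell distribution of $G'$, and its lift is within $2\xi$ of $G'$. In particular, $H(P,S)\le H(F,G')+\xi$. Using (2.6),
$$H(F,\hat F)\le H(F,G')+2\xi+H(S,\hat P^n)\le3H(F,G')+4\xi+\sqrt{6\xi}\le3H(F,G)+\eta.\qquad\square$$

Gaussianity entered only through the grid. Omitting the grid, the same proof gives the same error bound for mixtures of $M$ arbitrary product distributions on $[q]^n$, in time $(nqM/\eta)^{O(\log(M/\eta))}$.

# Chapter 3. The Clustering Algorithm

## 3.1 The Algorithmic Scheme

Like GMBC, the algorithm models all the data and finishes with single linkage. The objects it links are models grown from individual data points, which we call *seeds*. It is given $M,\sigma,s,\gamma$, an accuracy $\eta$, and a lower bound $\alpha$ on the class weights. It is not given $T$.

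Take $m$ from (2.3), and put $N=\lceil\eta^{-3}\rceil$ and $\eta'=\eta^2/(100mN)$.

**Algorithm 1.** Given unlabeled samples from $F$:

1. Compute $\hat F$ by $\mathrm{Fit}(M,\eta')$.
2. Draw seeds $x_1,\dots,x_N$ from $F$. For each seed, generate samples from $\nu_r=K_{\hat F}^m(x_r,\cdot)$ by independent runs of the chain. Apply $\mathrm{Fit}(M,\eta')$ to them to obtain $\hat\nu_r$.
3. Estimate all distances $TV(\hat\nu_r,\hat\nu_{r'})$ to within $1/100$. Link two seeds if the estimate is at most $1/10$, and link each seed to itself.
4. Simultaneously delete all seeds with fewer than $\alpha N/2$ links. For each connected component of the remaining graph, return its share $\hat\alpha_t$ of the remaining seeds and the average $\hat f_t$ of its models.

The estimates in step 3 need $O(\log N)$ samples per pair, since $TV(f,g)=E_f(1-g/f)_+$ and the models can be evaluated and sampled.

## 3.2 Recovering the Classes

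**Theorem 3.1.** *There are absolute constants $c_0,c_1>0$ with the following property. Let $F=\sum_{t=1}^T\alpha_tf_t$, with every $\alpha_t\ge\alpha$, and suppose that:*

- *$H(F,G)\le\delta$ for some diagonal $M$-mixture $G$ with variances at most $\sigma^2$;*
- *the classes are $(\epsilon,s)$-separated, and each is $(\gamma,s)$-connected;*
- *$\zeta:=\sqrt{m(\epsilon+\delta)}+\eta\le c_0\alpha$, with $m$ as in (2.3).*

*Then Algorithm 1 runs in time $(nMm/\eta)^{O(\log(Mm/\eta))}$. With probability at least $0.9$ it returns exactly $T$ classes which, after renumbering, satisfy*
$$\sum_{t=1}^T\|\hat\alpha_t\hat f_t-\alpha_tf_t\|_1\le c_1\zeta .$$
*The rule $x\mapsto\arg\max_t\hat\alpha_t\hat f_t(x)$ then mislabels a new point with probability at most $\epsilon+c_1\zeta$.*

*Proof.* The running time follows from Theorem 2.12. Let $C_r$ be the class of $x_r$, and take $g_1,\dots,g_T$ from Theorem 2.4. We apply Theorem 2.12 with the comparison mixture $G$ in step 1, and with $g_{C_r}$ for seed $r$. All these calls succeed except with probability $0.02$. We take enough samples in step 3 that all the estimates are accurate except with probability $0.02$.

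Fix a successful outcome of step 1, so that $TV(F,\hat F)\le3\delta+\eta'$. Theorem 2.6 and Lemma 2.5 give
$$E\,TV(\nu_r,f_{C_r})\le2m\epsilon+8m\delta+\eta^2+2m(3\delta+\eta')=O(\zeta^2).$$
Since $\kappa\le m$, Theorem 2.4 gives $E\,TV(f_{C_r},g_{C_r})=O(\zeta^2)$. Hence
$$w_r=H(\nu_r,f_{C_r})+H(f_{C_r},g_{C_r})$$
has mean $O(\zeta)$. When the fit for seed $r$ succeeds,
$$e_r:=TV(\hat\nu_r,f_{C_r})\le4w_r+\eta' .$$

Let $N_t$ be the number of seeds from class $t$. Then $E\sum_t|N_t/N-\alpha_t|\le\sqrt{T/N}\le\eta$, because $T\le1/\alpha\le1/\eta$. By Markov's inequality, except with a further probability $0.04$,
$$\frac1N\sum_re_r+\sum_t\Big|\frac{N_t}N-\alpha_t\Big|=O(\zeta). \tag{3.1}$$

Call a seed good if $e_r\le1/100$. By (3.1), only $O(\zeta N)$ seeds are bad. For small $c_0$ there are fewer than $\alpha N/4$ bad seeds, and each class has at least $\alpha N/2$ good ones. The good seeds of a class are all linked to one another, so they survive step 4.

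Every surviving seed is linked to a good seed, so its model is within $0.12$ of some $f_t$. The rule $\hat c$ shows that $TV(f_t,f_{t'})\ge1-\epsilon/\alpha\ge1/2$ for $t\ne t'$. Since $0.12+0.11+0.12<1/2$, linked survivors are close to the same $f_t$. Thus there are exactly $T$ components, each containing the good seeds of one class.

Only bad seeds can be deleted or misplaced. So (3.1) and the triangle inequality give the $L^1$ bound.

Finally, the best rule based on $X$ has error at most $\epsilon$, since it could blur $X$ itself. The error of the plug-in rule exceeds that of the best rule by at most the total $L^1$ error. □

In [27], kernels are grouped by the transitive closure of Hellinger closeness. When there is a polynomial gap between linked and unlinked groups, we obtain the classes that this rule would produce from the true blurred kernels.

**Corollary 3.2.** *Let $F$ be a diagonal $M$-mixture with weights at least $\beta$ and variances at most $\sigma^2$. Define its classes as the connected components of the relation $A(\tilde h_i,\tilde h_j)\ge b$. Let $\eta\le c_0\beta/2$, and compute $m$ with $\gamma=\beta^2b^2/(M\kappa)$. If blurred kernels from different classes have affinity at most $\eta^2/(Mm)$, then Algorithm 1 with $\alpha=\beta$ recovers the classes with total $L^1$ error at most $2c_1\eta$, with probability at least $0.9$.*

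*Proof.* By Lemma 2.3, Theorem 3.1 applies with $\delta=0$ and $\epsilon=\eta^2/m$. □

If $1/\beta$, $1/b$, $1/\eta$ and $\sigma/s$ are polynomial in $n$, the time is $n^{O(\log n)}$. The condition between classes then holds whenever their means are separated by a large enough multiple of $\sqrt{(\sigma^2+s^2)\log n}$. It can also hold when the means coincide and the variances differ, or when the classes are separated only along thin directions.

## 3.3 A Hard Data Set

A *statistical query* algorithm sees the data only by submitting functions $\varphi:\mathbb R^n\to[-1,1]$. For each one it receives $E_F\varphi$ up to an adversarial error bounded by a given tolerance.

The lower bounds of [11, 12] hide a mixture in a rotated subspace, which produces non-diagonal covariances. We hide ours in a set of coordinates, and arrange the classes along a Reed–Solomon code. The final step is the average correlation argument of [14].

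**Theorem 3.3.** *Let $n$ be sufficiently large, let $1\le k\le n^{1/100}$ be an integer, and let $q$ be a prime between $(k\log n)^{16}$ and $2(k\log n)^{16}$. There is a family of densities on $\mathbb R^n$ with the following properties.*

1. *Each member is a mixture of at most $q^{3k}$ Gaussians with a common diagonal covariance, whose entries lie in $[1/2,1]$.*
2. *Each member has $q^k$ classes of equal weight, which are $(e^{-q^{1/4}},1)$-separated and $(1/4,1)$-connected.*
3. *An algorithm making at most $n^{k/12}$ queries of tolerance $n^{-k/12}$ distinguishes a uniformly random member from $N(0,I_n)$ with advantage at most $n^{-k/12}$.*

*Proof.* *Construction.* Put $\tau=q^{-1/2}$. Let $\pi$ be $N(0,\tau)$ conditioned on $[-q^{-1/8},q^{-1/8}]$. Divide this range into consecutive intervals $J_0,\dots,J_{q-1}$ of equal $\pi$-mass, and let $\pi_c$ be $\pi$ conditioned on $J_c$. Each interval has length at least $\sqrt\tau/q$, and the squared lengths sum to at most $4q^{-1/4}$.

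The classes are indexed by the polynomials
$$u(z)=z^{k+1}+a_kz^k+\dots+a_1z$$
over the field $\mathbb Z_q$. We first use $q-1$ coordinates, indexed by $z\ne0$. The means of class $u$ lie in the box $\prod_zJ_{u(z)}$.

Consider the monomials involving at most $k$ coordinates, with degree below $q$ in each. There are at most $q^{2k}$ of them, including the constant. By Carathéodory's theorem, some probability measure on the box, with at most $q^{2k}$ atoms, gives them the same expectations as $\bigotimes_z\pi_{u(z)}$. Class $u$ is this measure convolved with $N(0,(1-\tau)I)$.

Finally, place the $q-1$ coordinates in $\mathbb R^n$ by an injection $\iota$, and fill the others with independent standard normals. The family is indexed by $\iota$. This proves 1.

*Connectivity.* The polynomial $u$ takes each value at most $k+1$ times. Its box therefore has squared diameter at most $4(k+1)q^{-1/4}\le1/4$. So any two blurred kernels of a class have $\chi^2$ divergence at most $e^{1/4}-1<1/2$. By convexity, the same bound holds between a blurred kernel and the blurred class.

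The squared maximal correlation of $I$ and $Y$ is at most the $\chi^2$ divergence of their joint law from the product of their marginals. That divergence is an average of the ones just bounded. Hence $\operatorname{gap}(I,Y)\ge1/2$, and Lemma 2.3 applies with $\kappa=2$.

*Separation.* For $u\ne u'$, the difference $u-u'$ is nonconstant and takes each value at most $k$ times. Put $w=\lfloor q/(8k)\rfloor$. The indices $u(z)$ and $u'(z)$ are within $w$ of each other in at most $(2w+1)k$ coordinates. So in at least $q/2$ coordinates the two intervals are at least $w\sqrt\tau/q\ge\sqrt\tau/(9k)$ apart. The boxes are therefore at distance at least $\Delta$, where
$$\Delta^2=\frac{\sqrt q}{162k^2}\ge\frac{q^{3/8}}{162}.$$
Separate each pair of boxes by a hyperplane midway between them. The blurred variances are at most $2$. Thus a point falls on the wrong side of some hyperplane of its class with probability at most $q^ke^{-\Delta^2/16}\le e^{-q^{1/4}}$. This proves 2.

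*Small marginals.* Norms and inner products now refer to $L^2$ of the standard Gaussian measure. Let $\ell_\mu$ be the ratio of the densities of $N(\mu,1-\tau)$ and $N(0,1)$. It is an entire $L^2$-valued function of $\mu$, and a Gaussian integral gives
$$\|\ell_\mu\|^2=\frac1{\sqrt{1-\tau^2}}\exp\frac{|\mu|^2-\tau\operatorname{Re}\mu^2}{1-\tau^2}\le2e^{2|\mu|^2}.$$
In particular, $\|\ell_\mu\|\le6$ on the complex unit disc.

For a set $V$ of the $q-1$ coordinates, let $L_V$ be the likelihood ratio of the marginal of the whole mixture on $V$. It is an average of tensor products of the $\ell_\mu$, so
$$\|L_V-1\|\le\|L_V\|\le6^{|V|}. \tag{3.2}$$

Suppose that $|V|\le k$. By Cauchy's estimate, the Taylor polynomial of degree $q-1$ approximates $\ell_\mu$ to within $12\cdot2^{-q}$ for $|\mu|\le1/2$. Replacing each atomic measure by $\bigotimes_z\pi_{u(z)}$ therefore changes $L_V$ by $O(k7^k2^{-q})$.

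For uniformly random $u$, any $k$ of the values $u(z)$ with $z\ne0$ are independent and uniform. So after the replacement, $L_V$ becomes $(\int\ell_\mu\,d\pi)^{\otimes V}$. Without the conditioning in the definition of $\pi$, this integral would equal $1$. The conditioning changes it by $O(e^{-q^{1/4}/4})$ in norm. Since $q^{1/4}\ge(k\log n)^4$, we obtain
$$\|L_V-1\|\le n^{-k}\qquad\text{for }|V|\le k. \tag{3.3}$$

*Queries.* Let $L^\iota$ be the likelihood ratio of the member indexed by $\iota$. In $\langle L^\iota-1,L^{\iota'}-1\rangle$, the coordinates not shared by the two images integrate out. If $j$ coordinates are shared, then by (3.2) and (3.3) the absolute value is at most $36^j$, and at most $n^{-2k}$ when $j\le k$.

Two independent random injections share $j$ coordinates with probability at most $(q^2/n)^j$. For large $n$ we have $36q^2/n\le n^{-1/2}$. Hence
$$E_{\iota,\iota'}\big|\langle L^\iota-1,L^{\iota'}-1\rangle\big|\le n^{-2k}+\sum_{j>k}n^{-j/2}\le n^{-k/2}.$$
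For a query $\varphi$, let $\chi_\iota$ be the sign of $\langle\varphi,L^\iota-1\rangle$. Then
$$E_\iota|\langle\varphi,L^\iota-1\rangle|\le\big\|E_\iota[\chi_\iota(L^\iota-1)]\big\|\le n^{-k/4}.$$

Answer every query by its expectation under $N(0,I_n)$. By Markov's inequality, each answer is also valid for all but a fraction $n^{-k/6}$ of the family. A union bound over the queries proves 3. □

Take $k=\lfloor\log n/(100\log\log n)\rfloor$, so that there are at most $n$ kernels. The members of the family satisfy the assumptions of Theorem 3.1 with $M=n$, $\sigma=s=1$, $\gamma=1/4$, $\alpha=1/n$ and $\eta=c_0/(2n)$. So does $N(0,I_n)$, with a single class. Algorithm 1 therefore counts the classes in time $n^{O(\log n)}$. A statistical query algorithm needs $n^{\Omega(\log n/\log\log n)}$ queries, or a tolerance smaller than the reciprocal of such a number.

## 3.4 Discussion

In [27], diagonal covariances are chosen to keep the number of parameters small. Our results show that this choice also changes the computational nature of the modeling task. With general covariances, statistical query algorithms need complexity exponential in $M$ [12]. With diagonal covariances, quasi-polynomial time suffices. The dimension still has a cost, as Theorem 3.3 shows, because a set of relevant coordinates may have to be found among many irrelevant ones.

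The number of Gaussians no longer has to balance fit against overfitting. Any upper bound $M$ will do in Theorem 2.12, at the price of time and samples. The resolution at which classes are distinguished is set by the separate parameter $s$.

The results have limitations. The sample size we use is quasi-polynomial, like the running time, and we make no claim of practical efficiency. The class models are piecewise constant sums of squares, and we do not know whether Gaussian mixtures can be returned in the same time. Theorem 3.3 concerns statistical query algorithms only, whereas Algorithm 1 uses individual samples. A factor $\log\log n$ also remains between the two exponents.

# Chapter 4. Summary

We asked whether the two tasks of Gaussian Mixture Based Clustering can be carried out, with guarantees, in high dimension. The modeling task can be solved in quasi-polynomial time for every density, with Hellinger error at most three times that of any given mixture of $M$ diagonal Gaussians, plus a prescribed accuracy.

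When the data are close enough to such a mixture with bounded variances, and the classes are sufficiently separated and connected at some scale, the fitted model turns a typical data point into a sampler for its class. This yields the number of classes, a generative model for each, and a rule for labeling new points. For statistical query algorithms, a superpolynomial cost for this problem is unavoidable.
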